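\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dr}{drift}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Bubble equilibria for relative investors with price impact]{Bubble equilibria and a second critical parameter for relative investors with price impact}
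\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ investors who care about relative performance and whose average position enters the drift of a stock with a factor $\alpha$. B\"auerle and G\"oll showed that this game has exactly one constant Nash equilibrium, except at a critical value $\alpha_0$. We determine how many equilibria there are in adapted strategies. For CARA investors with arbitrary preference parameters, whose losses are required to have all exponential moments, there is a second explicit critical value $\alpha_1>\alpha_0$. The equilibrium is unique for $\alpha<\alpha_0$ and for $\alpha>\alpha_1$, there is none at $\alpha_0$, and there is a continuum for $\alpha_0<\alpha\le\alpha_1$. The new equilibria are self-fulfilling bubbles in which all investors attain arbitrarily large certainty equivalents. For CRRA investors with risk aversion above one, the same phenomena occur without any restriction on losses, and we find the exact region of multiplicity for two classes of populations.
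\end{abstract}

\maketitle

{\small
\noindent\textsc{Key words:} Portfolio game; Price impact; Multiple equilibria; Bubble; Quadratic BSDE system

\noindent\textsc{JEL subject classifications:} C62, C73, G11
}

\section{Introduction}

In this paper, we count the Nash equilibria of the portfolio game of B\"auerle and G\"oll \cite{BG24}. In that game, $n$ investors compare their terminal wealth with that of their competitors, and the stock has drift $\mu+\alpha\bar\pi_t$, where $\bar\pi_t$ is their average investment. The equilibria in constant strategies are computed in \cite{BG24}. There is exactly one, unless $\alpha$ equals a critical value $\alpha_0$, near which the positions explode and at which they change sign. This leaves open whether the constant equilibrium is the only one, and whether non-constant strategies restore an equilibrium at $\alpha_0$.

Two lines of research are related to these questions. The first concerns portfolio games. Espinosa and Touzi \cite{ET15} describe the equilibria of relative investors by backward stochastic differential equations (BSDEs). Lacker and Zariphopoulou \cite{LZ19} compute constant equilibria under asset specialization. Without price impact, uniqueness beyond constant strategies is obtained in \cite{BG23} and, for mean field games, in \cite{FZ23}. Price impact through the drift is studied for a single investor in \cite{CC98,KK11}. Closest to our problem, apart from \cite{BG24}, are Horst, Schmidek and Zhang \cite{HSZ26}. They treat exponential investors whose average position enters the drift, allow for random coefficients, and prove well-posedness in a BMO class under a smallness condition. A mean field version is considered in \cite{Z26}.

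The second line concerns systems of quadratic BSDEs. Frei and dos Reis \cite{FdR11} show that such systems, and the associated portfolio games, may have no solution. Non-uniqueness is established by Frei \cite{F14} and, for a two-player game, by Wang \cite{W26}. The examples in \cite{FdR11,W26} rely on specially constructed random terminal data, whereas all data of our game are constant. Unbounded solutions of scalar quadratic BSDEs were built from Brownian hitting times by Ankirchner, Imkeller and Popier \cite{AIP09}, and our construction starts from the same device. Our a priori estimates use Lyapunov functions in the spirit of Xing and \v{Z}itkovi\'c \cite{XZ18}, and our verification uses martingale optimality as in \cite{HIM05}. The word bubble refers to nonnegative local martingales that vanish at maturity, as in \cite{CH05}. Hugonnier \cite{H12} showed that such bubbles can cause multiplicity in competitive economies with portfolio constraints.

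Our main result, Theorem \ref{thm:cara}, gives the number of equilibria for every population of CARA investors and the whole range $\alpha<\amax$ considered in \cite{BG24}:
\begin{center}
\medskip
\begin{tabular}{c|c|c|c}
$\alpha<\alpha_0$ & $\alpha=\alpha_0$ & $\alpha_0<\alpha\le\alpha_1$ & $\alpha_1<\alpha<\amax$\\ \hline
one & none & a continuum & one
\end{tabular}
\medskip
\end{center}
No symmetry, smallness or BMO condition is imposed. To our knowledge, the threshold $\alpha_1$ and the non-constant equilibria are new. These equilibria make every investor better off than the constant one, by an arbitrarily large amount. For a large population with a common risk tolerance, $\alpha_1$ is close to $2\alpha_0$.

The remaining sections are arranged as follows. Section \ref{sec:market} introduces the market and reduces the game to a system of BSDEs, which is analyzed in Section \ref{sec:aux}. Section \ref{sec:cara} treats CARA utility. There we also describe all equilibria for a common risk tolerance and discuss the role of the admissibility condition. Section \ref{sec:crra} treats CRRA utility.

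\section{Price impact market}\label{sec:market}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\F,\PP)$ and $(\F_t)_{t\in[0,T]}$ its augmented natural filtration. We write $\A$ for the set of progressively measurable processes $\pi$ with $\int_0^T\pi_t^2\,\dx t<\infty$ a.s., and identify processes that agree $\dx t\otimes\PP$-a.e. Each of $n\ge2$ agents chooses a strategy $\pi^i\in\A$. The bond is constant, and the stock satisfies
\[
\dx S_t=S_t\big((\mu+\alpha\bar\pi_t)\,\dx t+\sigma\,\dx W_t\big),\qquad \bar\pi_t=\frac1n\sum_{j=1}^n\pi^j_t,
\]
with $\mu,\sigma>0$ and $\alpha\in\R$. Agent $i$ has a risk tolerance $\delta_i>0$ and a competition weight $\theta_i\in[0,1]$. We consider both models of \cite{BG24}.

In the \emph{CARA model}, $\pi^i$ is the amount invested, the wealth satisfies $\dx X^i=\pi^i\,\dx S/S$, and we put
\[
y^i_t=\frac1{\delta_i}\Big(X^i_t-X^i_0-\frac{\theta_i}{n}\sum_{j\ne i}(X^j_t-X^j_0)\Big).
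\]
In the \emph{CRRA model}, $\pi^i$ is the fraction invested, $\dx X^i=X^i\pi^i\,\dx S/S$ and $X^i_0>0$. Here we assume $\delta_i<1$ and put
\[
y^i_t=g_i\Big(\ln\frac{X^i_t}{X^i_0}-\frac{\theta_i}{n}\sum_{j\ne i}\ln\frac{X^j_t}{X^j_0}\Big),\qquad g_i=\frac1{\delta_i}-1>0.
\]
In either model, the expected utility of agent $i$ in \cite{BG24} is a positive multiple of $-\E[e^{-y^i_T}]$.

\begin{definition}\label{def:nash}
In the CARA model, a profile $\pi\in\A^n$ is \emph{admissible for agent $i$} if
\begin{equation}\label{eq:adm}
\E\Big[\sup_{t\le T}e^{-qy^i_t}\Big]<\infty\quad\text{for all }q>0.
\end{equation}
In the CRRA model, every profile is admissible. A \emph{Nash equilibrium} is a profile that is admissible for all agents and in which no agent $i$ can lower $\E[e^{-y^i_T}]$ by a change of $\pi^i$ that keeps the profile admissible for her.
\end{definition}

Condition \eqref{eq:adm} says that losses are bounded by a random variable with all exponential moments. This is the compatibility condition for loss bounds of Biagini and Frittelli \cite{BF05}. It does not depend on $\delta_i$, and every bounded profile satisfies it. Some restriction of this kind is necessary, see Remark \ref{rem:doubling}. A weaker one is discussed in Subsection \ref{subsec:adm}.

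The two models can be treated together. Let
\[
\nu=\frac\mu\sigma,\quad a=\frac{\alpha}{n\sigma^2},\quad p^i=\sigma\pi^i,\quad
\varphi^i=p^i-\frac{\theta_i}n\sum_{j\ne i}p^j,\quad m=\nu+a\sum_{j}p^j,
\]
so that $m$ is the market price of risk. With $\hat\theta=\sum_j\frac{\theta_j}{n+\theta_j}<1$, we have
\begin{equation}\label{eq:w}
\sum_i w_i\varphi^i=\sum_i p^i,\qquad\text{where }w_i=\frac{n}{(n+\theta_i)(1-\hat\theta)}\ge1 .
\end{equation}
In particular, $p\mapsto\varphi$ is a linear bijection. Define $\psi^i,k^i,\eps_i,J^i$ by
\[
\begin{array}{c|cccc}
 & \psi^i & k^i & \eps_i & J^i\\ \hline
\text{CARA} & \varphi^i/\delta_i & m+a\varphi^i & a\delta_i & 0\\[2pt]
\text{CRRA} & g_i\varphi^i & m+a\varphi^i-p^i & (a-\frac12)/g_i &
g_i\big[\frac{\theta_i}n\sum_{j\ne i}(p^j)^2-\big(\frac{\theta_i}n\sum_{j\ne i}p^j\big)^2\big]
\end{array}
\]
Then $J^i\ge0$ by the Cauchy--Schwarz inequality, and in both models
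\begin{equation}\label{eq:y}
\dx y^i=\psi^i\,\dx W+\big(k^i\psi^i-\eps_i(\psi^i)^2+\tfrac12J^i\big)\dx t .
\end{equation}
A deviation of agent $i$ replaces $\psi^i$ by $\psi^i+\eta$ with an arbitrary $\eta\in\A$. It replaces $k^i$ by $k^i+2\eps_i\eta$ and leaves $J^i$ unchanged. Hence it replaces $y^i$ by $y^i+\Xi^\eta$, where
\begin{equation}\label{eq:dev}
\Xi^\eta_t=\int_0^t\eta_s(\dx W_s+k^i_s\,\dx s)+\eps_i\int_0^t\eta_s^2\,\dx s .
\end{equation}

\begin{remark}\label{rem:doubling}
Suppose that $\eps_i\ge0$ and that all of $\A$ is allowed. Take $|\eta_t|=(T-t)^{-1/2}$ with $\eta k^i\ge0$ until $\Xi^\eta$ reaches $1$, which happens before $T$ a.s., and $\eta=0$ afterwards. This improves every profile with finite utility, so there is no equilibrium. Thus the CARA model with $\alpha\ge0$ needs a restriction on losses, and the CRRA model has no equilibrium if $\alpha\ge n\sigma^2/2$.
\end{remark}

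From now on we assume, in the CARA model, that $\alpha<\amax\coloneqq n\sigma^2/(2\max_i\delta_i)$ as in \cite{BG24}. This means $\eps_i<\frac12$ for all $i$. In the CRRA model we assume $\alpha<n\sigma^2/2$, which means $\eps_i<0$.

\begin{lemma}\label{lem:red}
A profile is a Nash equilibrium if and only if it is admissible for all agents and there are continuous adapted processes $v^i\ge0$ with $v^i_T=0$ and
\begin{equation}\label{eq:bsde}
\dx v^i=z^i\,\dx W+\tfrac12\big[(z^i)^2-(1-2\eps_i)(\psi^i)^2-J^i\big]\dx t,\qquad z^i=k^i-\psi^i .
\end{equation}
In this case, $\E[e^{-y^i_T}\,|\,\F_t]=e^{-y^i_t-v^i_t}$.
\end{lemma}

\begin{proof}
We fix $i$, drop it from the notation, and put $W^k=W+\int k\,\dx t$. By \eqref{eq:y} and It\^o's formula, \eqref{eq:bsde} holds if and only if $M=e^{-y-v}$ satisfies $\dx M=-kM\,\dx W$.

Consider an equilibrium. The deviation $\eta=-\psi$ shows that $\E[e^{-y_T}]\le1$. Put $M_t=\E[e^{-y_T}|\F_t]$ and $v=-y-\ln M$. For $A\in\F_t$, the admissible deviation $\eta=-\psi1_A1_{(t,T]}$ makes $y$ nondecreasing on $A$ after time $t$. Hence $\E[1_Ae^{-y_T}]\le\E[1_Ae^{-y_t}]$, which gives $v\ge0$. Next, let $\rho\le T$ be a stopping time up to which $W^k$ is bounded, and take $\eta=c1_{[0,\rho]}$ with $c\in\R$. Then $\Xi^\eta$ is bounded, so this deviation is admissible. Differentiating at $c=0$ yields $\E[e^{-y_T}W^k_\rho]=0$. Thus $MW^k$ is a local martingale, and martingale representation gives $\dx M=-kM\,\dx W$.

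Conversely, let $v$ be given, and put $M=e^{-y-v}$. In the CARA model, $Me^{-\Xi^\eta}$ has drift $(\frac12-\eps)\eta^2Me^{-\Xi^\eta}\ge0$ and is dominated by $e^{-y-\Xi^\eta}$. For an admissible deviation it is therefore a submartingale, and for $\eta=0$ it is a martingale. Hence $\E[e^{-y_T-\Xi^\eta_T}]\ge M_0=\E[e^{-y_T}]$.

In the CRRA model, we first show that $Z=M/M_0$ is a martingale. Equation \eqref{eq:bsde} can be written as
\[
\dx v=z\,\dx W^k-\big(\tfrac12k^2+|\eps|\psi^2+\tfrac12J\big)\dx t .
\]
Let $\rho_j$ be the first time at which $\int_0^\cdot(k^2+z^2)\,\dx t$ reaches $j$, capped at $T$. Taking expectations under the measure with density $Z_{\rho_j}$ and using $v\geq0$, we get
\[
\E[Z_{\rho_j}\ln Z_{\rho_j}]=\tfrac12\E\Big[Z_{\rho_j}\int_0^{\rho_j}k^2\,\dx t\Big]\le v_0 .
\]
So $(Z_{\rho_j})_j$ is uniformly integrable, and $Z_T$ is the density of a measure $\tilde\PP$ under which $W^k$ is a Brownian motion. By \eqref{eq:dev}, $e^{2|\eps|\Xi^\eta}$ is a positive local $\tilde\PP$-martingale for every $\eta\in\A$. Hence $\tilde\E[e^{2|\eps|\Xi^\eta_T}]\le1$. Jensen's inequality gives $\tilde\E[e^{-\Xi^\eta_T}]\ge1$, that is, $\E[e^{-y_T-\Xi^\eta_T}]\ge\E[e^{-y_T}]$.
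\end{proof}

We call $v^i_0$ the \emph{value} of agent $i$. Her certainty equivalent exceeds her initial relative wealth by the amount $\delta_iv^i_0$ in the CARA model, and by the factor $e^{v^i_0/g_i}$ in the CRRA model.

\section{An auxiliary system}\label{sec:aux}

Let $B$ be an $n\times n$ matrix, let $Q_1,\dots,Q_n$ be positive semidefinite quadratic forms on $\R^n$, and write $\one=(1,\dots,1)^\top$. After any linear change of variables from $\pi$ to $u$, system \eqref{eq:bsde} has the form
\begin{equation}\label{eq:sys}
\dx v^i=z^i\,\dx W+\tfrac12\big[(z^i)^2-Q_i(u)\big]\dx t,\qquad z=\nu\one+Bu,\qquad v^i\ge0,\quad v^i_T=0 .
\end{equation}
A solution is a pair $(v,u)$ with $u\in\A^n$. The quadratic part of the drift is
\[
F_i(u)=\tfrac12\big[(Bu)_i^2-Q_i(u)\big].
\]
If $B$ is invertible, then $z=0$ gives the \emph{constant solution}
\[
u^*=-\nu B^{-1}\one,\qquad v^{*,i}_t=\tfrac12Q_i(u^*)(T-t).
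\]
In our two models, $z=0$ is the linear system solved in \cite{BG24}, so $u^*$ is the constant equilibrium found there. In terms of $\Delta=v-v^*$, the dynamics in \eqref{eq:sys} read
\begin{equation}\label{eq:delta}
\dx\Delta=z\,\dx W+f(z)\,\dx t,\qquad f(z)=F(B^{-1}z)+\Gamma z,
\end{equation}
with a constant matrix $\Gamma$. Throughout, $C$ denotes deterministic constants.

\subsection{Uniqueness}

\begin{lemma}\label{lem:uniq}
Let $c\in(0,\infty)^n$.
\begin{itemize}
\item[a)] Let $B$ be invertible and let $(v,u)$ be a solution. Suppose that for some $C$,
\begin{equation}\label{eq:apriori}
c\cdot v_t\le c\cdot v_{t'}+C(t'-t)\quad\text{whenever $t\le t'$ and $v_{t'}$ is deterministic.}
\end{equation}
Then $u=u^*$.
\item[b)] If the form $c\cdot F$ is positive definite, then $B$ is invertible and the constant solution is the only solution.
\end{itemize}
\end{lemma}

\begin{proof}
a) Suppose that $v_{t'}=v^*_{t'}$, which is true for $t'=T$. Each $e^{-v^i}$ is a bounded submartingale, so $v^i_t\ge v^i_{t'}$ for $t\le t'$. Together with \eqref{eq:apriori}, this gives $|\Delta_t|\le C_1(t'-t)$ with $C_1$ independent of $t'$. Choose $C_2$ with $|f(z)|\le C_2(|z|+|z|^2)$. If $0\le t'-t\le1/(4C_1C_2)$, the drift of $|\Delta|^2$ is
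\[
|z|^2+2\Delta\cdot f(z)\ge\tfrac12|z|^2-2C_2|\Delta||z|\ge-2C_2^2|\Delta|^2 .
\]
On this interval, $e^{2C_2^2t}|\Delta_t|^2$ is therefore a bounded submartingale that ends at $0$. Hence $\Delta=0$ there. Finitely many such steps cover $[0,T]$, and $z=0$ follows.

b) If $Bu=0$, then $c\cdot F(u)\le0$, so $u=0$. For any solution, $c\cdot v$ has drift at least $|u|^2/C-C$ and volatility at most $C(1+|u|)$ in absolute value. For small $\beta>0$ and large $C'$, the process $\exp(-\beta c\cdot v_t-C't)$ is thus a positive local supermartingale, and hence a supermartingale. This implies \eqref{eq:apriori}.
\end{proof}

\subsection{Construction of bubbles}

We call $u^\circ\in\R^n$ a \emph{bubble direction} if
\[
z^\circ\coloneqq Bu^\circ\in(0,\infty)^n\qquad\text{and}\qquad F(u^\circ)=-\gamma z^\circ\ \text{ for some }\gamma\ge0 .
\]
If $\Gamma$ were zero, we could let $\Delta$ move along the half-line through $z^\circ$, as a time-changed Brownian motion with drift $-\gamma$, until it hits the origin. The term $\Gamma z$ pushes $\Delta$ off this half-line, yet all $n$ components have to reach zero together. We achieve this by a correction term.

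\begin{proposition}\label{prop:bubble}
Let $B$ be invertible and let $u^\circ$ be a bubble direction. For every sufficiently small $t_1\in(0,T]$ there is a family of solutions $(v,u)$, indexed by $x>0$, with the following properties.
\begin{itemize}
\item[a)] The process $u-hu^\circ$ is bounded, for some $h\in\A$ with $\int_0^th\,\dx W\ge-x$ for all $t$.
\item[b)] There is a stopping time $\tau<t_1$ with $u=u^*$ on $[\tau,T]$.
\item[c)] Each $v^i_0$ is strictly increasing in $x$, and $v^i_0\ge v^{*,i}_0+z^\circ_ix/2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $K=1/(2t_1)$ and $\beta=\frac12\min_iz^\circ_i$. For $s\ge0$ and $q\in\R^n$, put
\[
G(s,q)=F\big(B^{-1}(z^\circ+q)\big)+\gamma(z^\circ+q)+e^{-Ks}\,\Gamma(z^\circ+q).
\]
Then $G(s,0)=e^{-Ks}\Gamma z^\circ$. Choose $\Lambda$, independent of $s$ and $K$, such that $|\Gamma z^\circ|\le\Lambda\beta$ and $G(s,\cdot)$ is $\Lambda$-Lipschitz on $\{|q|\le\beta\}$. We assume $K\ge4\pi\Lambda^2$.

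\emph{Step 1: the correction.} We solve $\omega_s+\frac12\omega_{\ell\ell}=G(s,\omega_\ell)$ for $\ell>0$, with $\omega(s,0)=0$, by odd reflection. Let $\mathcal Q$ be the set of Borel functions $q:[0,\infty)\times\R\to\R^n$ that are even in the second variable and satisfy $|q(s,\ell)|\le\beta e^{-Ks}$. It is complete for the metric $\sup_{s,\ell}e^{Ks}|q-q'|$. With $(P_r)$ the Brownian semigroup, define for $q\in\mathcal Q$
\[
\hat G_q(s,\ell)=\sgn(\ell)\,G(s,q(s,\ell)),\qquad
\omega^q(s,\cdot)=-\int_0^\infty P_r\big[\hat G_q(s+r,\cdot)\big]\,\dx r .
\]
We have $|\hat G_q|\le2\Lambda\beta e^{-Ks}$. Moreover, $\|\partial_\ell P_r\phi\|_\infty\le r^{-1/2}\|\phi\|_\infty$ for bounded $\phi$, and
\[
\int_0^\infty r^{-1/2}e^{-Kr}\,\dx r=\sqrt{\pi/K}\le\frac1{2\Lambda}.
\]
Hence $\omega^q$ is odd and $C^1$ in $\ell$, and $q\mapsto\partial_\ell\omega^q$ maps $\mathcal Q$ to itself with Lipschitz constant $\frac12$. Let $q$ be its fixed point, and put $\omega=\omega^q$.

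\emph{Step 2: the solution.} For $t<t_1$, define
\[
\bar h_t=(1-2Kt)^{-1/2},\qquad s(t)=\int_0^t\bar h_r^2\,\dx r,\qquad L_t=x+\int_0^t\bar h\,\dx W-\gamma s(t).
\]
Then $\bar h_t=e^{Ks(t)}$, and $s(t)\to\infty$ as $t\uparrow t_1$. Since $\gamma\ge0$, the first zero $\tau$ of $L$ satisfies $\tau<t_1$ a.s. On $[0,t_1)$,
\begin{equation}\label{eq:ito}
\dx\omega(s(t),L_t)=q(s(t),L_t)\,\dx L_t+\hat G_q(s(t),L_t)\,\bar h_t^2\,\dx t .
\end{equation}
To see this, approximate $\hat G_q$ a.e.\ by smooth compactly supported functions bounded by $Ce^{-Ks}$. For these, \eqref{eq:ito} is It\^o's formula. The corresponding functions $\omega$ and $\partial_\ell\omega$ converge pointwise and boundedly, and $L_t$ has a density for $t>0$, so the identity passes to the limit.

Now put $h=\bar h1_{[0,\tau)}$ and, for $t<\tau$,
\[
\Delta_t=z^\circ L_t+\omega(s(t),L_t),\qquad z_t=h_t\big(z^\circ+q(s(t),L_t)\big).
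\]
For $t\ge\tau$, put $\Delta_t=z_t=0$. Since $\omega(s,0)=0$, the process $\Delta$ is continuous. By \eqref{eq:ito}, its volatility is $z$ and its drift is $h^2[G(s,q)-\gamma(z^\circ+q)]=f(z)$. So \eqref{eq:delta} holds. Because $|q|\le\beta$, the function $\ell\mapsto z^\circ_i\ell+\omega_i(s,\ell)$ has derivative at least $z^\circ_i/2$. This gives $\Delta^i\ge0$, so that $v=v^*+\Delta$ and $u=u^*+B^{-1}z$ solve \eqref{eq:sys}. It also gives c), and b) is clear. Finally, $|h_tq(s(t),L_t)|\le\beta$ and $\int_0^th\,\dx W\ge L_{t\wedge\tau}-x\geq -x$ prove a).
\end{proof}

Candidates for bubble directions always exist. What has to be decided is mainly the sign of $\gamma$.

\begin{lemma}\label{lem:brouwer}
If $B$ is invertible, there are $u^\circ\ne0$ and $\gamma\in\R$ such that $z^\circ=Bu^\circ\in[0,\infty)^n$ and $F(u^\circ)=-\gamma z^\circ$.
\end{lemma}

\begin{proof}
On the unit simplex, $z_i-F_i(B^{-1}z)\ge z_i-\frac12z_i^2\ge\frac12z_i$. Dividing $z-F(B^{-1}z)$ by the sum of its entries therefore defines a continuous self-map of the simplex. Brouwer's theorem yields a fixed point $z^\circ$.
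\end{proof}

\subsection{The singular case}

\begin{proposition}\label{prop:none}
Suppose that $\ker B$ is spanned by a vector $\hat u$ with $Q_i(\hat u)>0$ for all $i$, and that $\lambda^\top B=0$ for some $\lambda\in(0,\infty)^n$. Then \eqref{eq:sys} has no solution.
\end{proposition}

\begin{proof}
Let $b_i=\frac12Q_i(\hat u)$, and normalize $\lambda$ and $\hat u$ so that $\lambda\cdot\one=\lambda\cdot b=1$. Suppose that $(v,u)$ is a solution, and put
\[
V=\lambda\cdot v\ge0,\qquad D=v-Vb .
\]
The volatility of $V$ is the constant $\nu>0$, and that of $D$ is $\zeta=z-\nu b$. We show that the drift of $V$, although unbounded, cannot bring $V$ to zero at time $T$ while keeping it nonnegative.

Let $R=(1+|\zeta|^2)^{1/2}$ and write $u=\xi\hat u+u'$ with $u'\perp\hat u$. Then $|u'|+|z|\le CR$, so the drift of $v$ is $-\xi^2b+O(|\xi|R+R^2)$. Using also $v^i\ge0$, we find a constant $C_0>0$ with
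\[
|D|\le C_0V,\qquad \dr(V)\le-\tfrac12\xi^2+C_0R^2,\qquad |\dr(D)|\le C_0(|\xi|R+R^2).
\]
Whenever $|D|\le1/(8C_0)$, Young's inequality then gives
\begin{equation}\label{eq:D2}
\dr(|D|^2)=|\zeta|^2+2D\cdot\dr(D)\ge\tfrac12R^2-1-4C_0^2|D|^2\xi^2 .
\end{equation}
Below, $r>0$ is a small constant that depends only on $C_0$ and $\nu$.

\emph{Step 1: a bound for $D$.} Let $A=8C_0^2$ and
\[
\Psi=e^{-AV}|D|^2-4C_0^2\big((V-r)^+\big)^2 .
\]
By the choice of $A$, the drift of $e^{-AV}$ compensates the last term in \eqref{eq:D2}. On $\{V\le2r\}$ we obtain
\[
\dr(\Psi)\ge e^{-AV}\big(\tfrac12R^2-1-AC_0|D|^2R^2-2A\nu|D|R\big)-8C_0^3rR^2-4C_0^2\nu^2 .
\]
For small $r$, this is at least $-C_1$ with $C_1=1+4C_0^2\nu^2$. On $\{V_t\le r\}$, stop at the first time after $t$ at which $V=2r$, or at $T$ if there is none. Up to that time $\Psi$ is bounded, and at that time $\Psi\le0$. Hence $\Psi_t\le C_1(T-t)$, and with $C_2=e^{Ar}C_1$,
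\begin{equation}\label{eq:Dsmall}
|D_t|^2\le C_2(T-t)\quad\text{on }\{V_t\le r\}.
\end{equation}

\emph{Step 2: a change of measure.} Let $A'=2C_0+2$ and $\Phi=V-A'|D|^2$. For small $r$, we have on $\{V\le r\}$, by \eqref{eq:D2},
\[
\tfrac12V\le\Phi\le V,\qquad\dr(\Phi)\le A'-R^2 .
\]
The volatility of $\Phi$ is $\nu-2A'D\cdot\zeta$. Fix $t_0<T$ and put
\[
\beta=\frac{\nu}{2A'^2C_2(T-t_0)},\qquad c=\frac{\nu^2}{8A'^2C_2}.
\]
Let $\tilde\PP\sim\PP$ be the measure under which $W_t+\beta t$ is a Brownian motion. For $t\ge t_0$ and on $\{V_t\le r\}$, by \eqref{eq:Dsmall}, the $\tilde\PP$-drift of $\Phi$ is at most
\[
A'-R^2-\beta\nu+2\beta A'|D|R\le A'-\beta\nu+\beta^2A'^2C_2(T-t_0)=A'-\frac{2c}{T-t_0}.
\]
If $t_0$ is close to $T$, this is at most $-c/(T-t_0)$. On $\{V_{t_0}<r\}$, the process $\Phi_t+c(t-t_0)/(T-t_0)$, $t\geq t_0$, stopped when $V$ reaches $r$, is then a nonnegative $\tilde\PP$-supermartingale. Its final value is at least $\min(r/2,c)$. Consequently $V_{t_0}\ge\min(r/2,c)$ a.s.\ for every $t_0<T$ close to $T$. This contradicts the continuity of $V$ and $V_T=0$.
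\end{proof}

\subsection{A complete solution in a special case}

For the following systems, the three preceding criteria leave no gap.

\begin{proposition}\label{prop:rank}
Let $(Bu)_i=\lambda\cdot u-u_i$ and $Q_i(u)=r_i^2u_i^2$, where $\lambda_i>0$ and $0<r_i<1$. Put
\[
\kappa=\sum_i\lambda_i,\qquad\kappa_\pm=\sum_i\frac{\lambda_i}{1\pm r_i}.
\]
\begin{itemize}
\item[a)] If $\kappa=1$, then \eqref{eq:sys} has no solution.
\item[b)] If $\kappa_+>1$ or $\kappa_-<1$, the constant solution is the only solution.
\item[c)] If $\kappa_+\le1\le\kappa_-$ and $\kappa\ne1$, there is a bubble direction $u^\circ$. The numbers $m^\circ=\lambda\cdot u^\circ$ and $u^\circ_1,\dots,u^\circ_n$ are nonzero and have the sign of $\kappa-1$.
\end{itemize}
\end{proposition}

\begin{proof}
The matrix $B$ is singular exactly if $\kappa=1$. In that case its kernel is spanned by $\one$, and $\lambda^\top B=0$. So a) follows from Proposition \ref{prop:none}.

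b) For $u\in\R^n$ and $\bar m=\lambda\cdot u$, the following identity holds with either sign:
\[
2F_i(u)=\pm2r_i\bar m\Big(\frac{\bar m}{1\pm r_i}-u_i\Big)+(1-r_i^2)\Big(u_i-\frac{\bar m}{1\pm r_i}\Big)^2 .
\]
With $c_i=\lambda_i/r_i$, it yields
\[
2c\cdot F(u)=\pm2(\kappa_\pm-1)\bar m^2+\sum_ic_i(1-r_i^2)\Big(u_i-\frac{\bar m}{1\pm r_i}\Big)^2 .
\]
This form is positive definite under either assumption, and Lemma \ref{lem:uniq}\,b) applies.

c) Take $u^\circ$ and $\gamma$ from Lemma \ref{lem:brouwer}. Since $(\kappa-1)m^\circ=\lambda\cdot z^\circ>0$, the number $m^\circ$ has the sign of $\kappa-1$. If $z^\circ_i=0$, then $F_i(u^\circ)=0$ gives $u^\circ_i=0$ and hence $m^\circ=0$. So all $z^\circ_i$ are positive.

Suppose that $\gamma<0$. Then $m^\circ-u^\circ_i>r_i|u^\circ_i|$, and therefore $u^\circ_i<m^\circ/(1\pm r_i)$ for both signs. Summing with the weights $\lambda_i$ gives $m^\circ<\kappa_\pm m^\circ$. This contradicts $\kappa_+\le1$ if $m^\circ>0$, and $\kappa_-\ge1$ if $m^\circ<0$. Thus $\gamma\ge0$. It follows that $|m^\circ-u^\circ_i|\le r_i|u^\circ_i|$, so $u^\circ_i$ is nonzero and has the sign of $m^\circ$.
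\end{proof}

\section{Equilibria under CARA utility}\label{sec:cara}

\subsection{Solution}

Recall that $\eps_i=\alpha\delta_i/(n\sigma^2)<\frac12$. We use the variables
\[
u^i=(1-\eps_i)\psi^i,\qquad\lambda_i=\frac{w_i\eps_i}{1-\eps_i},\qquad r_i=\frac{\sqrt{1-2\eps_i}}{1-\eps_i}.
\]
By \eqref{eq:w}, we have $m=\nu+\lambda\cdot u$. Moreover, $z^i=m-u^i$ and $Q_i(u)=r_i^2(u^i)^2$. For $\alpha>0$ this is the setting of Proposition \ref{prop:rank}, with
\begin{equation}\label{eq:kappas}
\kappa(\alpha)=\sum_i\frac{w_i\eps_i}{1-\eps_i},\qquad
\kappa_\pm(\alpha)=\sum_iw_i\,\frac{1\mp\sqrt{1-2\eps_i}}{1\pm\sqrt{1-2\eps_i}} .
\end{equation}
Since $w_i\ge1$, we always have $\kappa_->1$. The functions $\kappa_+<\kappa$ are continuous and strictly increasing on $(0,\amax]$. They tend to $0$ as $\alpha\downarrow0$ and exceed $1$ at $\amax$, because $n\ge2$. Hence there are unique numbers
\[
0<\alpha_0<\alpha_1<\amax\qquad\text{with}\qquad\kappa(\alpha_0)=1,\quad\kappa_+(\alpha_1)=1 .
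\]
The first is the critical parameter of \cite{BG24}. We also need
\[
\alpha_c=\frac{n\sigma^2}{2\sum_iw_i\delta_i},
\]
which satisfies $\alpha_c<\alpha_0$ because $\kappa<2\sum_iw_i\eps_i$ on $(0,\amax)$.

\begin{theorem}\label{thm:cara}
Consider the CARA model with arbitrary $\delta_i>0$, $\theta_i\in[0,1]$, $T>0$ and $\alpha<\amax$.
\begin{itemize}
\item[a)] If $\alpha<\alpha_0$ or $\alpha>\alpha_1$, the constant equilibrium is the only Nash equilibrium.
\item[b)] If $\alpha=\alpha_0$, there is no Nash equilibrium.
\item[c)] If $\alpha_0<\alpha\le\alpha_1$, there is a family of Nash equilibria indexed by $x>0$. The value of every agent exceeds her value in the constant equilibrium, increases strictly in $x$, and tends to infinity as $x\to\infty$. In each of these equilibria, the stock admits an equivalent martingale measure.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:red} and Proposition \ref{prop:rank}, there is no equilibrium at $\alpha_0$ and exactly one for $\alpha>\alpha_1$. Three cases remain.

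\emph{Case $\alpha_0<\alpha\le\alpha_1$.} Here $\kappa_+\le1<\kappa$. Proposition \ref{prop:rank}\,c) gives a bubble direction with $m^\circ>0$ and $\psi^\circ_i\coloneqq u^\circ_i/(1-\eps_i)>0$. The solutions from Proposition \ref{prop:bubble} satisfy
\begin{equation}\label{eq:shape}
\psi^i=\psi^\circ_ih+b^i,\qquad m=m^\circ h+b^0
\end{equation}
with bounded processes $b^0,\dots,b^n$. Since $\psi^\circ_im^\circ>0$, we have $\psi^im\ge-C$. Therefore
\begin{equation}\label{eq:loss}
y^i_t=\int_0^t\psi^i(\dx W+m\,\dx s)\ge-\psi^\circ_ix-CT+\int_0^tb^i\,\dx W .
\end{equation}
This implies \eqref{eq:adm}, so these solutions are Nash equilibria by Lemma \ref{lem:red}. The claims on the values follow from Proposition \ref{prop:bubble}\,c). The stochastic exponential $\mathcal E(-\int m\,\dx W)$ is dominated by $\exp(m^\circ x-\int b^0\,\dx W)$, whose supremum is integrable. It is thus the density process of an equivalent martingale measure.

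In the other two cases, $\kappa<1$ and $B$ is invertible. We take any equilibrium and verify \eqref{eq:apriori}. Put $c_i=w_i\delta_i/\sum_jw_j\delta_j$ and
\[
\bar y=c\cdot y,\qquad\bar\psi=c\cdot\psi,\qquad\bar\eps=\sum_iw_i\eps_i .
\]
Then $m=\nu+\bar\eps\bar\psi$ and
\begin{equation}\label{eq:cartel}
\dx\bar y=\bar\psi\,\dx W+(\nu\bar\psi+\bar\eps\bar\psi^2)\,\dx t .
\end{equation}

\emph{Case $\alpha<\alpha_c$.} Here $\bar\eps<\frac12$, so $e^{-\bar y_t+Ct}$ is a local submartingale for large $C$. It is a submartingale because $e^{-\bar y}\le\sum_ic_ie^{-y^i}$. If $v_{t'}$ is deterministic, H\"older's inequality and Lemma \ref{lem:red} give
\[
e^{-C(t'-t)}\le\E\big[e^{-(\bar y_{t'}-\bar y_t)}\,\big|\,\F_t\big]\le\prod_i\E\big[e^{-(y^i_{t'}-y^i_t)}\,\big|\,\F_t\big]^{c_i}=e^{c\cdot(v_{t'}-v_t)} .
\]
This is \eqref{eq:apriori}.

\emph{Case $\alpha_c\le\alpha<\alpha_0$.} Let $\bar m=m-\nu=\lambda\cdot u=\bar\eps\bar\psi$ and $N=3/(1-\kappa)$. Since $N>2$,
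\[
Z\coloneqq\mathcal E\Big(-N\int\bar m\,\dx W\Big)=\exp\Big(-N\bar\eps\bar y+\int\big(N\bar mm-\tfrac12N^2\bar m^2\big)\dx t\Big)\le C\sum_ic_ie^{-N\bar\eps y^i}.
\]
By \eqref{eq:adm}, $Z$ is a martingale and defines a measure $\tilde\PP\sim\PP$. The process $V=\lambda\cdot v$ has volatility $\Sigma=\kappa\nu-(1-\kappa)\bar m$. Its $\PP$-drift is
\[
\tfrac12\sum_i\lambda_i\big(m^2-2mu^i+(1-r_i^2)(u^i)^2\big)\ge-m\bar m .
\]
Its $\tilde\PP$-drift minus $\frac12\Sigma^2$ is therefore at least $-m\bar m-N\bar m\Sigma-\frac12\Sigma^2$. This is a quadratic polynomial in $\bar m$ with leading coefficient $2-\frac12(1-\kappa)^2>0$, so it is bounded below. Hence $e^{-V_t-Ct}$ is a $\tilde\PP$-supermartingale for large $C$, which gives \eqref{eq:apriori} with the weights $\lambda$.
\end{proof}

\subsection{Influence of the parameter $\alpha$}

The equilibria in part c) work as follows. All agents take large positions of the same sign, which moves the risk premium in their favor. Suppose that they are long. If the stock rises, the process $L$ moves away from zero, so the period of high premia lasts longer. The demand for hedging this effect is what makes the large positions individually optimal. The episode ends at $\tau$, which can be confined to an arbitrarily short time interval.

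If all agents have the same risk tolerance, then \eqref{eq:kappas} gives, with $w=\sum_iw_i\ge n$,
\[
\alpha_c=\frac{\amax}{w},\qquad\alpha_0=\frac{2\amax}{w+1},\qquad\alpha_1=\frac{2w}{w+1}\,\alpha_0 .
\]
In particular, $\alpha_1/\alpha_0\to2$ as $n\to\infty$. In this case we can list all equilibria.

\begin{proposition}
Let $\delta_1=\dots=\delta_n$, so that $r_i\equiv r$, and let $\alpha_0<\alpha\le\alpha_1$. Put $b=r^2/(\kappa-1)^2\ge1$, and let $\tilde\PP\sim\PP$ be the measure under which $W_t+b\nu t$ is a Brownian motion. Then the Nash equilibria are in one-to-one correspondence with the nonnegative local $\tilde\PP$-martingales $N$ with $N_T=0$, through
\[
v^i-v^{*,i}=\frac{\ln(1+(b-1)N)}{b-1},\qquad i=1,\dots,n.
\]
For $b=1$, the right-hand side is read as $N$.
\end{proposition}

\begin{proof}
Consider an equilibrium and let $H=\mathcal E(-\int m\,\dx W)$. By It\^o's formula, $e^{-(1-r^2)v^i}H^{r^2}$ is a local martingale. It is dominated by $H^{r^2}$, which is of class (D) because $r^2<1$. It therefore equals $\E[H_T^{r^2}|\F_t]$, so $v^i$ does not depend on $i$. Writing $z$ for the common volatility, we get $u^i=(z-\nu)/(\kappa-1)$, and $\Delta=v^i-v^{*,i}$ satisfies
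\begin{equation}\label{eq:scalar}
\dx\Delta=z(\dx W+b\nu\,\dx t)-\tfrac12(b-1)z^2\,\dx t .
\end{equation}
Thus $N=(e^{(b-1)\Delta}-1)/(b-1)$, or $N=\Delta$ if $b=1$, is a local $\tilde\PP$-martingale. It is bounded below and vanishes at $T$, so it is nonnegative.

Conversely, by martingale representation, every such $N$ yields a solution $\Delta\ge0$ of \eqref{eq:scalar}, and hence a solution of \eqref{eq:sys}. By \eqref{eq:scalar}, $\int_0^tz\,\dx W\ge-\Delta_0-b\nu\int_0^tz\,\dx s$. Both $\psi^i$ and $m$ are affine in $z$ with positive slope. As in \eqref{eq:loss}, we get $y^i_t\ge-C(1+|W_t|)$, so the profile is admissible.
\end{proof}

\subsection{Influence of the admissibility condition}\label{subsec:adm}

A common weaker condition, used in \cite{HIM05}, only requires $e^{-y^i}$ to be of class (D). It changes the answer only on $[\alpha_c,\alpha_0)$, where it admits further equilibria.

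\begin{proposition}
Replace \eqref{eq:adm} by the condition that $e^{-y^i}$ is of class (D). Then Theorem \ref{thm:cara} remains true for $\alpha\notin[\alpha_c,\alpha_0)$. In addition, there is a continuum of equilibria for all $\alpha<\alpha_0$ close to $\alpha_0$. If $\delta_1=\dots=\delta_n$, this holds for all $\alpha\in(\alpha_c,\alpha_0)$.
\end{proposition}

\begin{proof}
The proof of Lemma \ref{lem:red} applies without change, and the full strength of \eqref{eq:adm} was used only in the last case of the proof of Theorem \ref{thm:cara}. This gives the first claim.

For $0<\alpha<\alpha_0$, Proposition \ref{prop:rank}\,c) provides a bubble direction with $\psi^\circ_i/m^\circ>0$. Suppose that $\psi^\circ_i/m^\circ<2$ for all $i$, and choose $q>1$ with $q\psi^\circ_i/m^\circ<2$. By \eqref{eq:shape}, $\frac q2(\psi^i)^2-\psi^im$ is bounded above. Hence $e^{-qy^i_t-Ct}$ is a supermartingale for large $C$, and $e^{-y^i}$ is of class (D). The solutions from Proposition \ref{prop:bubble} are then equilibria.

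As $\alpha\uparrow\alpha_0$, the identity $\lambda\cdot z^\circ=(\kappa-1)m^\circ$ gives $z^\circ_i/m^\circ\to0$. Thus $\psi^\circ_i/m^\circ\to1/(1-\eps_i)<2$. For equal risk tolerances, $u^\circ=-\one$ is a bubble direction because $\kappa<1<\kappa_-$. It satisfies $\psi^\circ_i/m^\circ=1/\bar\eps$, which is less than $2$ for $\alpha>\alpha_c$.
\end{proof}

\section{Equilibria under CRRA utility}\label{sec:crra}

In this section, every strategy in $\A$ is allowed, exactly as in \cite{BG24}. We take $u=p$. Then
\[
(Bp)_i=e_i\sum_jp^j-d_ip^i,\qquad e_i=a+(g_i-a)\frac{\theta_i}{n},\qquad d_i=1+(g_i-a)\Big(1+\frac{\theta_i}n\Big),
\]
and $Q_i(p)=g_i(1+g_i-2a)(\varphi^i)^2+J^i$. Since $a<\frac12$, we have $d_i>0$. The matrix $B$ is singular if and only if
\[
\kappa(\alpha)\coloneqq\sum_i\frac{e_i}{d_i}=1,
\]
which is the critical condition in \cite[Theorem 5.1]{BG24}. We say that the game \emph{has bubbles} if it has a family of Nash equilibria, indexed by $x>0$, along which the values of all agents increase strictly to infinity.

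\begin{theorem}\label{thm:crra}
Consider the CRRA model with $\delta_i\in(0,1)$, $\theta_i\in[0,1]$ and $\alpha<n\sigma^2/2$.
\begin{itemize}
\item[a)] If $\alpha\le\sigma^2/2$, the constant equilibrium is the only Nash equilibrium.
\item[b)] Let $\alpha_0<n\sigma^2/2$ satisfy $\kappa(\alpha_0)=1$. Then there is no Nash equilibrium at $\alpha_0$, and the game has bubbles for all $\alpha\ne\alpha_0$ in a neighborhood of $\alpha_0$.
\item[c)] Let $\theta_i=0$ for all $i$, $\alpha>0$ and $\kappa(\alpha)\ne1$. Put $s_i=\sqrt{(1-\delta_i)(1-2a\delta_i)}$. The game has bubbles if
\[
\sum_i\frac{a\delta_i}{1-a\delta_i+s_i}\le1\le\sum_i\frac{a\delta_i}{1-a\delta_i-s_i},
\]
and it has a unique Nash equilibrium otherwise.
\item[d)] Let $g_i\equiv g$, $\theta_i\equiv\theta$ and $\kappa(\alpha)\ne1$. Put $\chi=1-\frac{n-1}n\theta$. The game has bubbles if
\begin{equation}\label{eq:window}
\big(1-(n+\chi)a\big)^2\le g\chi(2na-1),
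\end{equation}
and it has a unique Nash equilibrium otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:red}, the Nash equilibria are exactly the solutions of \eqref{eq:sys}. By Proposition \ref{prop:bubble}, the game has bubbles whenever $B$ is invertible and there is a bubble direction.

a) Let $P=\sum_jp^j$, and let $\hat k^i=aP+a\varphi^i-p^i$ be the linear part of $k^i$. The drift of $v^i$ equals $\frac12(k^i)^2$ minus the drift of $y^i$. Hence
\[
2F_i(p)=(\hat k^i)^2+g_i\Big((p^i)^2-\frac{\theta_i}n\sum_{j\ne i}(p^j)^2-2aP\varphi^i\Big).
\]
We take $c_i=w_i/g_i$ and apply \eqref{eq:w} both to $p$ and to the vector of its squares. This gives
\begin{equation}\label{eq:crraform}
2c\cdot F(p)=\sum_ic_i(\hat k^i)^2+|p|^2-2aP^2 .
\end{equation}
If $2na\le1$, then $|p|^2-2aP^2\ge0$, and equality forces $p\in\R\one$. For $p=\one$ we have $\hat k^i\le\frac{n+1}{2n}-1<0$. So the form is positive definite, and Lemma \ref{lem:uniq}\,b) applies.

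b) By the proof of a), we have $\alpha_0>0$ and hence $e_i>0$. At $\alpha_0$, the kernel of $B$ is spanned by $\hat u=(e_i/d_i)_i$, and $\lambda^\top B=0$ for $\lambda_i=1/d_i$. At $p=\hat u$, we have $J^i>0$ if $\theta_i>0$, and $\varphi^i>0$ if $\theta_i=0$. Thus $Q_i(\hat u)>0$, and Proposition \ref{prop:none} shows that there is no equilibrium.

The function $\kappa$ is strictly increasing near $\alpha_0$. For nearby $\alpha\ne\alpha_0$ we may therefore take $u^\circ(\alpha)$ from Lemma \ref{lem:brouwer}, scaled to length one. Let $u$ be a limit point as $\alpha\to\alpha_0$. At $\alpha_0$, we have $Bu\in[0,\infty)^n$ and $\lambda\cdot Bu=0$, so $Bu=0$. Hence $F_i(u)=-\frac12Q_i(u)<0$ for all $i$. By compactness, $F_i(u^\circ(\alpha))<0$ for all $i$ once $\alpha$ is close to $\alpha_0$. This forces $\gamma>0$ and $z^\circ_i>0$, so $u^\circ(\alpha)$ is a bubble direction.

c) In the variables $u^i=(1/\delta_i-a)p^i$, the system is that of Proposition \ref{prop:rank}, with $\lambda_i=a\delta_i/(1-a\delta_i)$ and $r_i=s_i/(1-a\delta_i)\in(0,1)$. The stated condition is $\kappa_+\le1\le\kappa_-$.

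d) Condition \eqref{eq:window} says that $F_i(\one)\le0$. The vector $B\one$ is a nonzero multiple of $\one$. So if \eqref{eq:window} holds, one of $\pm\one$ is a bubble direction. If it fails, the form \eqref{eq:crraform} is positive at $\one$. It is also positive definite on $\{P=0\}$, and by permutation invariance it has no cross term between these two subspaces. Lemma \ref{lem:uniq}\,b) applies again.
\end{proof}

\begin{remark}
The bound $\sigma^2/2$ in part a) is the best one that holds for all preferences. For any $\alpha\in(\sigma^2/2,n\sigma^2/2)$, condition \eqref{eq:window} holds and $\kappa(\alpha)\neq1$ once $g$ is large enough.
\end{remark}

\begin{example}
Let $n=12$, $\sigma=0.2$, $\delta_i=\frac12$ and $\theta_i=0$, so that $\alpha=0.48a<0.24$. Condition \eqref{eq:window} reads $169a^2-50a+2\le0$. Up to rounding, the game has bubbles for $\alpha\in[0.023,0.119]$, except at $\alpha_0=0.074$, where it has no equilibrium. Outside this interval the equilibrium is unique. None of these numbers depends on $\mu$ or $T$.
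\end{example}

\section{Conclusion}

The critical price impact found by B\"auerle and G\"oll marks a change in the whole set of Nash equilibria. At the critical value, no adapted equilibrium exists. Next to it there is a continuum of equilibria, and the constant one is Pareto dominated. For CARA investors subject to \eqref{eq:adm}, the region of multiplicity is exactly $(\alpha_0,\alpha_1]$, whatever the preference parameters. For CRRA investors with risk aversion above one, we have determined the region exactly for identical agents and for agents without relative concerns. Its exact boundary for general CRRA populations, and the case $\delta_i\ge1$, remain open.

\end{document}
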